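# High-Dimensional Log-Concave Noise Can Approach a Privacy Guarantee Exactly When $1-\delta(\epsilon)$ Is Log-Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical noise distribution (CND) is additive noise whose worst-case privacy curve equals a prescribed $f$-DP guarantee. Awan and Dong characterized the guarantees with a log-concave CND on the line, and asked what happens in higher dimensions. We answer their question up to closure. A symmetric, nondegenerate guarantee with privacy profile $\delta(\epsilon)$ is a uniform limit of guarantees with log-concave CNDs if and only if $1-\delta(\epsilon)$ is log-concave. Whether or not this criterion holds, and for every norm on $\mathbb R^d$, we determine how much privacy budget symmetric log-concave noise must leave unused, to within $\frac1d\log\frac1{1-\delta(0)}$. The criterion also constrains non-additive mechanisms. Every $(\epsilon,\delta)$-DP mechanism with log-concave output densities is at least as private as a product of Laplace and uniform noise, which gives an optimal composition theorem for such mechanisms. Under additional boundedness, smoothness and strictness assumptions, we construct exact log-concave CNDs for all polyhedral norms in large dimension. An example shows that the criterion alone does not ensure exact existence.

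## 1 Introduction

Differential privacy (DP) limits what a released statistic can reveal about one person (Dwork et al., 2006). In the $f$-DP framework of Dong et al. (2022), the limit is a *tradeoff function* $f$, a lower bound on the errors of any test between two adjacent databases. A mechanism that forces larger errors than $f$ demands leaves part of its budget unused.

Awan and Vadhan (2023) introduced *canonical noise distributions* (CNDs), which leave nothing unused. One would like such noise to be log-concave, since it then has monotone likelihood ratios along every line. Awan and Dong (2022) proved that on $\mathbb R$ this is possible exactly when $f$ is infinitely divisible under functional composition. In higher dimensions their examples were products, linear images of products, and the $\ell_\infty$-mechanism. They left open when multivariate log-concave CNDs exist, whether the $\ell_\infty$-mechanism belongs to a general construction, and whether $(\epsilon,\delta)$-DP has a log-concave CND. We study two questions:

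> 1. Which guarantees can log-concave noise match when the dimension is free?
> 2. For the other guarantees, how much budget must be lost?

**Our Contributions** Both answers depend on one property of $f$, which we assume symmetric and different from $0$ and the identity. The property is that the curve of type II against type I error is concave on log-log axes. Equivalently, $1-\delta_f(\epsilon)$ is log-concave, where $\delta_f$ is the privacy profile.

Every pair of log-concave densities has this property. Hence an $f$-DP mechanism with log-concave outputs satisfies an explicit guarantee $\hat f\ge f$. For $(\epsilon,0)$-DP, $\hat f$ is Laplace-DP. It also follows that $(\epsilon,\delta)$-DP with $\epsilon>0$ and $\delta<1$ has no log-concave CND in any dimension.

Our main result is that no other obstruction survives as the dimension grows. We extend the $\ell_\infty$-mechanism to a family of *box mechanisms*, which approximate every curve with the property. For every norm on $\mathbb R^d$, the least unused budget $W$ of symmetric log-concave noise satisfies
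$$\|\hat f-f\|_\infty\le W\le\|\hat f-f\|_\infty+\frac1d\log\frac1{1-\delta_f(0)} .$$
For a dense class of curves with the property, defined by boundedness, smoothness and strictness conditions, we remove the error entirely for polyhedral norms in large dimension. We also give a curve with the property that has no exact log-concave CND. These results concern tightness of privacy, and make no claim about the accuracy of the noise.

**Organization** Section 2 fixes notation. Section 3 derives the criterion and its consequences for general mechanisms. Section 4 contains the constructions, the main theorem and the counterexample. Section 5 lists what remains open. Complete proofs are in the Appendix.

**Related Work** The closest work is Awan and Dong (2022). On the line, Vinterbo (2022) gives exact $(\epsilon,\delta)$ calibrations for symmetric log-concave noise, and Awan and Ramasethu (2023) study optimality properties of CNDs. Dong et al. (2021) prove that, under regularity conditions, high-dimensional log-concave noise has a nearly Gaussian curve in *most* directions. Our results concern the worst direction. Wei et al. (2026) study the accuracy of Gaussian noise in high dimension, and Pandey et al. (2025) study limits of repeated composition. Gopi et al. (2022) compare strongly log-concave exponential mechanisms with a Gaussian pair. Corollary 3.5 compares with a Laplace pair and needs no strong log-concavity.

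Several tools are borrowed. Necessity is a short application of Prékopa (1973), modeled on the classical log-concavity of the overlap of two translates of a convex body. Sampling a level and then a uniform point is the representation of $K$-norm noise in Hardt and Talwar (2010), and the $\ell_\infty$-mechanism is due to Steinke and Ullman (2016). Our choices of convex bodies are elementary versions of Minkowski's existence problem (Schneider, 2014).

## 2 Differential privacy basics

We use the orientation of Awan and Dong (2022). For distributions $P$ and $Q$, let
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ \mathbb E_P\phi\le1-\alpha\},$$
where $\phi$ ranges over tests. These *tradeoff functions* are exactly the continuous, convex, nondecreasing $f$ on $[0,1]$ with $0\le f(\alpha)\le\alpha$. We call $T(P,Q)$ *symmetric* if it equals $T(Q,P)$. A *guarantee* is a symmetric tradeoff function other than $0$ and the identity.

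A mechanism $M$ is $f$-DP if $T(M(D),M(D'))\ge f$ for all adjacent databases $D,D'$. Set $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$. If $M_i$ is $f_i$-DP for every value of the earlier outputs, then $(M_1,\dots,M_k)$ is $f_1\otimes\dots\otimes f_k$-DP (Dong et al., 2022). We write $f_{\epsilon,\delta}$ for the tradeoff function of $(\epsilon,\delta)$-DP, and $L_\epsilon=T(X,X+\epsilon)$ for standard Laplace $X$.

The *overlap function* and the *privacy profile* of $f$ are
$$m_f(s)=\min_{0\le\alpha\le1}\{f(\alpha)+e^s(1-\alpha)\},\qquad \delta_f(s)=1-m_f(s),\qquad s\in\mathbb R .$$
For symmetric $f$ and $\epsilon\ge0$, $\delta_f(\epsilon)$ is the least $\delta$ with $f\ge f_{\epsilon,\delta}$. The following duality is standard (Balle et al., 2018; Dong et al., 2022; Zhu et al., 2022).

**Lemma 2.1.**

1. If $P,Q$ have densities $p,q$, then $m_{T(P,Q)}(s)=\int\min(q,e^sp)$.
2. $f(\alpha)=\sup_s\{m_f(s)-e^s(1-\alpha)\}$. Hence $f_1\ge f_2$ if and only if $m_{f_1}\ge m_{f_2}$, and $\|f_1-f_2\|_\infty=\|m_{f_1}-m_{f_2}\|_\infty$.
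3. $f$ is symmetric if and only if $m_f(s)=e^sm_f(-s)$ for all $s$. For symmetric functions, the comparisons in part 2 need only $s\ge0$.
4. $m_f$ is nondecreasing, and $m_f(0)\min(1,e^s)\le m_f(s)\le\min(1,e^s)$.

For a guarantee we put $A_f=-\log m_f(0)\in(0,\infty)$.

### 2.1 Canonical noise distributions

**Definition 2.2** (Awan and Dong, 2022). A random vector $N\in\mathbb R^d$ with density $g$ is a CND for $f$ with respect to a norm $\|\cdot\|$ if

1. $T(N,N+v)\ge f$ whenever $\|v\|\le1$;
2. equality holds for some $v^*$ with $\|v^*\|\le1$;
3. for each such $v^*$, the ratio $g(x-v^*)/g(x)$ is nondecreasing along lines in direction $v^*$;
4. $g$ is even.

Property 3 is automatic when $g$ is log-concave. We measure the failure of property 2 as follows.

**Definition 2.3.** The *waste* of log-concave noise is
$$W(f,\|\cdot\|)=\inf_N\ \inf_{\|v\|\le1}\|T(N,N+v)-f\|_\infty ,$$
where $N$ ranges over random vectors that have an even log-concave density and satisfy property 1.

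A norm is *polyhedral* if its unit ball is a polytope, as for $\ell_1$ and $\ell_\infty$.

## 3 Tradeoff functions of log-concave mechanisms

Section 3.1 states the criterion in three forms. Section 3.2 shows that it is necessary, and Section 3.3 applies it to $(\epsilon,\delta)$-DP.

### 3.1 Log-log concavity

**Definition 3.1.** A tradeoff function $f$ is *log-log concave* if $t\mapsto\log f(1-e^t)$ is concave on $(-\infty,0]$, with the value $-\infty$ allowed.

**Proposition 3.2.** For a tradeoff function $f\ne0$, the following are equivalent:

1. $f$ is log-log concave.
2. $1-\delta_f$ is log-concave on $\mathbb R$.

For symmetric $f$ it suffices to check condition 2 on $[0,\infty)$, and both conditions are equivalent to:

3. There are $\gamma\ge0$ and a symmetric integrable random variable $Z$ with
$$-\log(1-\delta_f(s))=\gamma+\mathbb E(Z-s)_+ .\tag{1}$$

Every such pair $(\gamma,Z)$ arises from a symmetric tradeoff function.

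*Proof Sketch.* Duality exchanges tangent lines of the log-log plot with tangent lines of $\log m_f$. The law of $Z$ is the second derivative of $-\log m_f$. ∎

For example, $L_\epsilon$ has $\gamma=0$ and $Z=\pm\epsilon$, while $f_{0,\delta}$ has $\gamma=-\log(1-\delta)$ and $Z=0$.

### 3.2 Log-concavity strengthens a guarantee

Call a mechanism *log-concave* if all its output distributions have log-concave densities on a common $\mathbb R^d$. It need not be additive. Examples include the exponential mechanism with a convex loss on a convex body, and a draw from a log-concave posterior.

**Proposition 3.3.** If $P$ and $Q$ have log-concave densities on $\mathbb R^d$, then $T(P,Q)$ is log-log concave.

**Theorem 3.4.** Let $f$ be a guarantee. There is a guarantee $\hat f$ such that $\log m_{\hat f}$ is the least concave majorant of $\log m_f$. It is the smallest log-log concave tradeoff function above $f$, and every log-concave $f$-DP mechanism is $\hat f$-DP.

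*Proof Sketch.* The function $\min(q(x),e^sp(x))$ is jointly log-concave in $(x,s)$, so its integral over $x$ is log-concave in $s$. Both statements follow by duality. ∎

Theorem 4.3 will show that $\hat f$ cannot be improved without restricting the dimension.

### 3.3 Consequences for $(\epsilon,\delta)$-DP

**Corollary 3.5.** Let $\epsilon>0$ and $0\le\delta<1$.

1. $\hat f_{\epsilon,\delta}=L_\epsilon\otimes f_{0,\delta}$, and $\|\hat f_{\epsilon,\delta}-f_{\epsilon,\delta}\|_\infty=(1-\delta)\sinh^2(\epsilon/2)/(1+e^\epsilon)$.
2. $f_{\epsilon,\delta}$ has no log-concave CND in any dimension, for any norm.
3. Suppose that, for every value of the earlier outputs, $M_i$ is log-concave and $(\epsilon_i,\delta_i)$-DP, with $\epsilon_i>0$ and $\delta_i<1$. Then $(M_1,\dots,M_k)$ satisfies
$$L_{\epsilon_1}\otimes\dots\otimes L_{\epsilon_k}\otimes f_{0,\,1-\prod_i(1-\delta_i)}\text{-DP},$$
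and some such mechanisms attain this curve.

Part 3 is the log-concave counterpart of the optimal composition theorem of Kairouz et al. (2015), with Laplace noise in place of randomized response. The gain is visible in a single release. Under $(\epsilon,0)$-DP, the average of an attacker's two error rates can be $1/(1+e^\epsilon)$. Against a log-concave mechanism it is at least $e^{-\epsilon/2}/2$.

## 4 Log-concave multivariate CNDs

Sections 4.1 and 4.2 prove the converse of Proposition 3.3, up to closure. Sections 4.3 and 4.4 address exact existence.

### 4.1 Box mechanisms

**Definition 4.1.** Let $r,c\in[0,\infty)^d$ with $r_i+c_i>0$ for all $i$. Draw $\tau\ge0$ with density proportional to $e^{-t}\prod_i(r_i+c_it)$. Given $\tau$, draw $N$ uniformly from $\prod_i[-(r_i+c_i\tau),\,r_i+c_i\tau]$. We call $N$ a *box mechanism*.

The law of $\tau$ is a finite mixture of Gamma distributions. The $\ell_\infty$-mechanism is the case $r=0$, $c_i=1/\epsilon$. Write $\mathbf 1=(1,\dots,1)$.

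**Proposition 4.2.** A box mechanism $N$ is a log-concave CND for $T(N,N+\mathbf 1)$ with respect to $\|\cdot\|_\infty$. Let $m$ be the overlap function of this curve, and put
$$w_i=\mathbb E\frac1{r_i+c_i\tau},\qquad b_i(s)=\frac{w_i}2(1-c_is)_+ .$$
Then for $s\ge0$,
$$\prod_i(1-b_i(s))_+\le m(s)\le\exp\Big(-\sum_ib_i(s)\Big).\tag{2}$$

Thus each coordinate contributes roughly one hinge function to $-\log m$. By (1), the target is a constant plus a mixture of hinge functions.

**Theorem 4.3.** Let $f$ be a log-log concave guarantee. For every $d\ge1$ there is a box mechanism $N$ on $\mathbb R^d$ whose curve $f_d=T(N,N+\mathbf 1)$ satisfies
$$f\le f_d\le f+A_f/d .$$
Moreover, $f_d$ has a log-concave CND for every polyhedral norm on $\mathbb R^d$.

*Proof Sketch.* Approximate $-\log m_f$ from below by $d$ hinges of equal height. Their corners determine $c$, and a concave maximization supplies $r$ with the required weights $w_i$. Then apply (2). ∎

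### 4.2 The waste of log-concave noise

**Theorem 4.4.** For every guarantee $f$, every $d\ge1$ and every norm on $\mathbb R^d$,
$$\|\hat f-f\|_\infty\le W(f,\|\cdot\|)\le\|\hat f-f\|_\infty+A_f/d .$$
Furthermore, the following are equivalent:

1. $1-\delta_f$ is log-concave.
2. The waste tends to zero as $d\to\infty$, for every choice of norms on $\mathbb R^d$.
3. $f$ is a uniform limit of tradeoff functions that have log-concave CNDs, in any dimensions and for any norms.
4. $f$ is a uniform limit of tradeoff functions between pairs of log-concave densities.

*Proof Sketch.* Theorem 3.4 gives the lower bound. For the upper bound, apply Theorem 4.3 to $\hat f$ and change coordinates linearly. ∎

**Corollary 4.5.** The tensor product of two log-log concave guarantees is log-log concave.

**Example 4.6.** The usual accounting for $k$ steps of private gradient descent with sampling rate $q$ uses $P=N(0,1)^k$ and $Q=((1-q)N(0,1)+qN(\mu,1))^k$. The log-density of the mixture has second derivative at most $-1+\mu^2/4$, so $Q$ is log-concave when $\mu\le2$. The resulting guarantee has overlap function $\min(m_{T(P,Q)},m_{T(Q,P)})$, which is then log-concave. So for noise multiplier $1/\mu\ge1/2$, one box mechanism matches this guarantee to within $A_f/d$.

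### 4.3 Exact log-concave CNDs

**Theorem 4.7.** Let $f$ satisfy (1) with any $\gamma\ge0$. Suppose that, for some $b>0$, the law of $Z$ consists of positive atoms at $-b$, $0$ and $b$, together with a density on $[-b,b]$ that is positive and $C^2$ on that closed interval. Then there is $d_0$ such that $f$ has a log-concave CND for every polyhedral norm on $\mathbb R^d$, for all $d\ge d_0$. These guarantees are uniformly dense among log-log concave guarantees.

*Proof Sketch.* We use a box mechanism in which some factors are three-dimensional bodies of revolution. This approximates $m_f$ in $C^4[0,b]$. Two further coordinates carry a free concave function, on which the unnormalized overlap depends linearly and surjectively. Adjusting that function removes the error. ∎

### 4.4 A log-log concave guarantee with no log-concave CND

The limit in Theorem 4.4 cannot be dropped, and neither can the positive density in Theorem 4.7.

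**Theorem 4.8.** Let $b>0$, and let $f$ be given by (1) with $\gamma=0$, $\mathbb P(Z=0)=1/2$ and $\mathbb P(Z=b)=\mathbb P(Z=-b)=1/4$.

1. $f$ has no log-concave CND in any dimension, for any norm.
2. If $d\le A_f/15$, then $W(f,\|\cdot\|)\ge1/8$ for every norm on $\mathbb R^d$.

*Proof Sketch.* A CND would give equality in the Prékopa–Leindler inequality, and the resulting identity is incompatible with an even density. Part 2 compares the density with its dilations. ∎

By part 2, the dimension needed for small waste can grow linearly in $A_f$, as it does in Theorem 4.4.

## 5 Discussion

On the line, log-concave CNDs are governed by an iterative condition, infinite divisibility. When the dimension is free and limits are allowed, the condition becomes a concavity check on the privacy profile. Taking a concave majorant then gives both the budget that log-concave noise must waste and the stronger guarantee that it delivers.

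We have not characterized exact existence, since Theorems 4.7 and 4.8 leave intermediate cases open. Our exact construction covers polyhedral norms, and for the Euclidean norm we prove only the waste bounds. We also do not know whether the rate $1/d$ is optimal for a fixed $f$.

Finally, the linear maps in our proofs can stretch the noise greatly. It remains open which curves can be matched by log-concave noise whose error is also nearly optimal.

## A Appendix

We write $|K|$ for the volume of a set $K$. For noise $N$ with density $g$, let
$$m_v(s)=m_{T(N,N+v)}(s)=\int\min\{g(x),e^sg(x+v)\}\,dx .$$
If $g$ is even, then $T(N,N+v)$ is symmetric and $m_{-v}=m_v$. We use two classical theorems.

- **Prékopa (1973).** If $F(x,y)$ is log-concave, then so is $y\mapsto\int F(x,y)\,dx$.
- **Dubuc (1977).** Let $F,F_0,F_1\ge0$ have finite positive integrals on $\mathbb R^d$. Suppose that $F(\frac{x+y}2)^2\ge F_0(x)F_1(y)$ for all $x,y$, and that $(\int F)^2=\int F_0\int F_1$. Then $F_0$ is almost everywhere a constant multiple of a translate of $F_1$.

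### A.1 Technical lemmas

**Lemma A.1.** If $\psi$ is concave and $\min(0,s)-C\le\psi(s)\le\min(0,s)$ on $\mathbb R$ for some constant $C$, then $e^\psi$ is the overlap function of a tradeoff function.

*Proof.* The slopes of $\psi$ lie in $[0,1]$. So $M(\lambda)=e^{\psi(\log\lambda)}$ is an infimum of functions $C'\lambda^\theta$ with $\theta\in[0,1]$. It is therefore concave and nondecreasing, and $0\le M(\lambda)\le\min(1,\lambda)$.

Put $f(\alpha)=\sup_{\lambda>0}\{M(\lambda)-\lambda(1-\alpha)\}$. This function is convex, nondecreasing and lower semicontinuous, with $0\le f(\alpha)\le\alpha$. Hence it is continuous and is a tradeoff function. The slopes of $M$ lie in $[0,1]$, so biconjugation gives $m_f(s)=M(e^s)$. ∎

**Lemma A.2.** Let $(K_t)_{t\ge0}$ be increasing, origin-symmetric compact sets in $\mathbb R^d$. Suppose that $\{(t,x):x\in K_t\}$ is convex and $0<\int_0^\infty e^{-t}|K_t|\,dt<\infty$. Then the density $g\propto\int_0^\infty e^{-t}1_{K_t}\,dt$ is even and log-concave, and for $s\ge0$,
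$$m_v(s)=\frac{\int_0^\infty e^{-t}|K_t\cap(K_{t+s}-v)|\,dt}{\int_0^\infty e^{-t}|K_t|\,dt}.\tag{3}$$

*Proof.* We have $g\propto e^{-V}$, where $V(x)=\inf\{t\ge0:x\in K_t\}$ is even and convex. The set of $t\ge0$ with $x\in K_t$ and $x+v\in K_{t+s}$ is a half-line starting at $\max\{V(x),V(x+v)-s\}$. Integrate $e^{-t}$ over it, and then integrate over $x$. ∎

For product sets, the intersection in (3) factorizes. A factor $[-\varphi(t),\varphi(t)]$ with shift $v_i$ contributes the length
$$\big(2\varphi(t)-(|v_i|-\varphi(t+s)+\varphi(t))_+\big)_+ .\tag{4}$$

**Lemma A.3.** Let $N$ have an even log-concave density on $\mathbb R^d$, and let $C=\{v:T(N,N+v)\ge f\}$. Suppose that $C$ contains a neighborhood of $0$ and a point $v^*\ne0$. For every norm and every $\eta\in(0,1)$, there is an invertible linear image $N'$ of $N$ that satisfies property 1 of Definition 2.2 and has
$$T(N',N'+u)=T(N,N+(1-\eta)v^*)$$
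for some unit vector $u$. For polyhedral norms one may take $\eta=0$.

*Proof.* By Prékopa's theorem, $m_v(s)$ is log-concave in $v$. So $C$ is convex and symmetric, and $av^*$ is an interior point of $C$ when $|a|<1$.

Let $K$ be the unit ball. Choose a unit vector $u$ and a linear functional $\ell$ with $\ell(u)=1$ and $|\ell|\le1$ on $K$. Let $Q$ map $\ker\ell$ isomorphically onto a complement of $\mathbb Rv^*$. For $\zeta>0$ define the invertible map
$$Ux=(1-\eta)\ell(x)v^*+\zeta Q(x-\ell(x)u).$$
If $\eta>0$, compactness gives $UK\subset C$ for small $\zeta$.

If $K$ is a polytope, take $u$ to be a vertex, and choose $\ell$ with $|\ell|<1$ at all vertices other than $\pm u$. Then, with $\eta=0$ and small $\zeta$, every vertex maps into $C$, so again $UK\subset C$. In both cases take $N'=U^{-1}N$. ∎

**Lemma A.4.** Let $p$ be an even polynomial that is positive on $[-1,1]$. Let $B$ be the Euclidean unit ball of $\mathbb R^3$ and $e_1$ the first basis vector. There is an origin-symmetric convex body $\Gamma$, with surface area $2\pi\int_{-1}^1p$, such that $\Gamma_\lambda=(1-\lambda)\Gamma+\lambda B$ satisfies
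$$|\Gamma_\lambda\setminus(\Gamma_\lambda+\eta\sigma B-\eta e_1)|=\eta\,\Delta(\lambda,\sigma,\eta).$$
Here $\Delta$ is smooth on $[0,1]^2\times[0,\eta_0]$ for some $\eta_0>0$, and $\Delta(0,\sigma,0)=2\pi\int_\sigma^1(u-\sigma)p(u)\,du$.

*Proof.* The even polynomial $2\int_u^1yp(y)\,dy$ is positive on $(-1,1)$, with simple zeros at $\pm1$. Write it as $\varrho(u)^2(1-u^2)$, where $\varrho$ is smooth, even and positive near $[-1,1]$. Put $X(u)=\int_0^up/\varrho$. Differentiation gives
$$(1-u^2)\varrho'=u(\varrho-X').\tag{5}$$
Hence the curve $(X(u),\varrho(u)\sqrt{1-u^2})$ has the decreasing slope $-u/\sqrt{1-u^2}$. Rotate it about the first axis to obtain a convex body $\Gamma$. The parameter $u$ is the first coordinate of the outer unit normal, and the area element is $2\pi\varrho X'\,du=2\pi p\,du$.

Put $X_\lambda=(1-\lambda)X+\lambda u$ and $\varrho_\lambda=(1-\lambda)\varrho+\lambda$. This pair also satisfies (5). Under Minkowski addition, boundary points with equal normals add. So the section of $\Gamma_\lambda+rB$ at first coordinate $x=X_\lambda(u)+ru$ is a disc of squared radius
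$$Y(\lambda,r,x)=(\varrho_\lambda(u)+r)^2(1-u^2).$$
Let $x_\lambda=X_\lambda(1)$. Since $X_\lambda'>0$, this formula defines a smooth function for $r$ near $0$ and $x$ near $[-x_\lambda,x_\lambda]$. It is negative beyond the tips of the body. At $r=0$, (5) gives $\partial_xY=-2u\varrho_\lambda$ and $\partial_rY=2\varrho_\lambda$. Therefore, with $u=X_\lambda^{-1}(x)$, the function
$$G=\frac{Y(\lambda,0,x)-Y(\lambda,\eta\sigma,x+\eta)}{2\eta\varrho_\lambda(u)}$$
extends smoothly to $\eta=0$, where it equals $u-\sigma$.

For small $\eta$, uniformly in $\lambda$ and $\sigma$, $G$ is increasing in $x$ and has a unique zero $x^*>-x_\lambda$. By the implicit function theorem, $x^*$ is smooth in $(\lambda,\sigma,\eta)$. The right tip of the shifted body is $\bar x=x_\lambda-\eta(1-\sigma)$. There $G\ge0$, so $x^*\le\bar x$. The sections of the two bodies are concentric discs, so the required volume is
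$$2\pi\eta\int_{x^*}^{\bar x}\varrho_\lambda G\,dx+\pi\int_{\bar x}^{x_\lambda}Y(\lambda,0,x)\,dx .$$
Both terms are smooth, and the second is $O(\eta^2)$. Divide by $\eta$, set $\eta=\lambda=0$, and use $dx=(p/\varrho)\,du$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.2.** Put $\beta(a)=f(1-a)$ for $a\in[0,1]$, and $\beta(a)=0$ for $a>1$. Then $m_f(s)=\min_{a\ge0}\{\beta(a)+e^sa\}$, which is positive because $f\ne0$.

Assume condition 2. By Lemma 2.1, for $t\le0$ we have $e^u<\beta(e^t)$ if and only if some $s$ satisfies
$$\log(e^u+e^{s+t})<\log m_f(s).$$
The left side is convex, so these triples $(t,u,s)$ form a convex set. Its projection to $(t,u)$ is the strict hypograph of $\log\beta(e^t)$. This proves condition 1.

Assume condition 1. Fix $s_0$ and a minimizer $a_0$. It suffices to find an affine majorant of $\log m_f$ that touches it at $s_0$. If $a_0=0$, use $m_f(s)\le\beta(0)$. If $\beta(a_0)=0$, use $m_f(s)\le a_0e^s$. Otherwise $0<a_0<1$, and concavity gives $k\ge0$ with $\beta(a)\le\beta(a_0)(a/a_0)^{-k}$ for all $a>0$. Taking $a=a_0e^{-(s-s_0)/(k+1)}$ yields
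$$m_f(s)\le m_f(s_0)e^{k(s-s_0)/(k+1)}.$$

Now let $f$ be symmetric and put $\Psi=-\log m_f$, so that $\Psi(-s)=\Psi(s)+s$. Convexity on $[0,\infty)$ implies convexity on $(-\infty,0]$. Also $\Psi'(0-)\le\Psi'(0+)$, because $m_f$ is concave in $e^s$. Hence it suffices to check condition 2 on $[0,\infty)$.

If $\Psi$ is convex, Lemma 2.1 shows that it decreases to some $\gamma\ge0$, with slopes running from $-1$ to $0$. Define $Z$ by $\mathbb P(Z>s)=-\Psi'(s+)$. Integration gives (1), and the reflection identity makes $Z$ symmetric.

Conversely, the right side of (1) is convex and satisfies the reflection identity. It lies between $(-s)_+$ and $(-s)_++\gamma+\mathbb EZ_+$, so Lemma A.1 applies to its negative. ∎

**Proof of Proposition 3.3.** A minimum of log-concave functions is log-concave. Apply Prékopa's theorem to $(x,s)\mapsto\min(q(x),e^sp(x))$, and then use Proposition 3.2. The case $T(P,Q)=0$ is immediate. ∎

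**Proof of Theorem 3.4.** Let $\psi=\log m_f$, and let $\hat\psi$ be its least concave majorant. By Lemma 2.1, $\hat\psi$ satisfies the assumptions of Lemma A.1, which defines $\hat f\ge f$.

The function $\psi(s)-s/2$ is even, so $\hat\psi(s)-s/2$ is even and $\hat f$ is symmetric. Moreover, $\psi(s)-s/2$ is continuous, negative at $0$, and at most $-|s|/2$. Its supremum is thus negative, so $\hat\psi(0)<0$ and $\hat f$ is not the identity.

Minimality follows from Lemma 2.1 and Proposition 3.2. The last claim then follows from Proposition 3.3. ∎

**Proof of Corollary 3.5.** The overlap function of $f_{\epsilon,\delta}$ is
$$(1-\delta)\min\Big\{1,\ e^s,\ \frac{1+e^s}{1+e^\epsilon}\Big\}.$$
Its logarithm is convex on $[-\epsilon,\epsilon]$. Replacing that part by its chord gives the least log-concave majorant, $(1-\delta)\min\{1,e^s,e^{(s-\epsilon)/2}\}$.

By (3) and (4) with $\varphi(t)=t$, the function $L_\epsilon$ has overlap $\min\{1,e^s,e^{(s-\epsilon)/2}\}$. An independent uniform coordinate on $[-\frac12,\frac12]$, shifted by $\delta$, multiplies the overlap by $1-\delta$. This identifies $\hat f_{\epsilon,\delta}$. The difference of the two overlap functions is largest when $e^{s/2}=\cosh(\epsilon/2)$, which gives the stated distance.

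Since the distance is positive, part 2 follows from Theorem 3.4. Part 3 follows from Theorem 3.4 and the composition theorem of Section 2. Independent Laplace and uniform pairs attain the bound. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 4.2.** Lemma A.2 shows that the density is even and log-concave. For $y\in\mathbb R^d$ let
$$I(y)=\int_0^\infty e^{-t}\prod_i(y_i+c_it)_+\,dt .$$
By (3) and (4), for $s\ge0$,
$$m_v(s)=\frac{I(r-a)}{I(r)}=\mathbb E\prod_i\Big(1-\frac{a_i}{r_i+c_i\tau}\Big)_+,\qquad a_i=\tfrac12(|v_i|-c_is)_+ .\tag{6}$$
This is nonincreasing in each $|v_i|$, so $N$ is a CND with $v^*=\mathbf 1$.

Take $v=\mathbf 1$, so that $b_i=w_ia_i$. The factors in (6) are nonnegative and nondecreasing in $\tau$. By Chebyshev's association inequality, the expectation of their product is at least the product of their expectations. By Jensen's inequality, the $i$th expectation is at least $(1-b_i)_+$. This is the lower bound.

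By Prékopa's theorem $\log I$ is concave. By dominated convergence it is differentiable at $r$, with gradient $(w_i)$. Its tangent plane there gives the upper bound. ∎

**Proof of Theorem 4.3.** Let $\Psi=-\log m_f$, $\beta=A_f/d$ and $\beta'=1-e^{-\beta}$. Throughout, $s\ge0$.

*Choice of $c$.* For $0\le j\le d$ put
$$\kappa_j=\sup_{s>0}\frac{j\beta-\Psi(s)}s .$$
This is the least $\kappa\ge0$ for which the line $j\beta-\kappa s$ lies below $\Psi$. The sequence $(\kappa_j)$ is nondecreasing and convex. Also $\kappa_0=0$ and $\kappa_d=-\Psi'(0+)=\mathbb P(Z>0)\le\frac12$.

Let $c_j=(\kappa_j-\kappa_{j-1})/\beta$. Then $0\le c_1\le\dots\le c_d$ and $2\beta'\sum_jc_j\le\beta'/\beta<1$. Because the $c_j$ are ordered,
$$\Psi_*(s):=\beta\sum_j(1-c_js)_+=\max_{0\le j\le d}(j\beta-\kappa_js)\le\Psi(s).$$
Given $s$, take a supporting line of $\Psi$ at $s$, with intercept $y\in[0,A_f]$ and slope $-\kappa$. For $j=\lfloor y/\beta\rfloor$ we have $\kappa_j\le\kappa$, so $\Psi_*(s)\ge y-\beta-\kappa s$. Thus
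$$\Psi-\beta\le\Psi_*\le\Psi .\tag{7}$$

*Choice of $r$.* On $[0,\infty)^d$ the function $I$ is a polynomial. Hence $\log I(r)-2\beta'\sum_ir_i$ attains a finite maximum there. At a maximizer, $\partial_iI/I\le2\beta'$, with equality when $r_i>0$. Integration by parts gives $\sum_ic_i\partial_iI=I-\prod_ir_i$. Therefore
$$1-\frac{\prod_ir_i}{I(r)}\le2\beta'\sum_ic_i<1 .$$
So every $r_i$ is positive, and $w_i=2\beta'$ for all $i$.

*Comparison.* Put $x_i=(1-c_is)_+\in[0,1]$, so that $b_i=\beta'x_i$. Convexity of the exponential gives $1-\beta'x_i\ge e^{-\beta x_i}$. By (2) and (7),
$$m_{\mathbf 1}\ge e^{-\Psi_*}\ge m_f .$$
Next put $y=e^{-\Psi_*(s)}\in(0,1]$ and $\theta=\beta'/\beta$, so that $0<1-\theta\le\beta/2$. By (2), (7) and the inequality $y^\theta\le1-\theta+\theta y$,
$$m_{\mathbf 1}(s)-m_f(s)\le y^\theta-ye^{-\beta}\le(1-\theta)(1-y)+\beta y\le\beta .$$
Lemma 2.1 gives $f\le f_d\le f+\beta$. The claim about polyhedral norms follows from Proposition 4.2 and Lemma A.3, applied to $f_d$. ∎

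**Proof of Theorem 4.4.** Every curve in Definition 2.3 is log-log concave and lies above $f$. It therefore lies above $\hat f$, which proves the lower bound.

For the upper bound, apply Theorem 4.3 to $\hat f$, noting that $A_{\hat f}\le A_f$. By Lemma A.3, each curve $T(N,N+(1-\eta)\mathbf 1)$ with $0<\eta<1$ is allowed in Definition 2.3. Replacing $\mathbf 1$ by $(1-\eta)\mathbf 1$ changes each $a_i\in[0,\frac12]$ in (6) by at most $\eta/2$. Since $I$ is uniformly continuous on compact sets, these curves converge uniformly to $T(N,N+\mathbf 1)$ as $\eta\to0$. The upper bound follows.

Condition 1 means that $\hat f=f$. It implies condition 2 by the bound just proved, and condition 3 by Theorem 4.3. Each of these implies condition 4. Condition 4 implies condition 1 by Propositions 3.2 and 3.3, because log-concavity of overlap functions passes to limits. ∎

**Proof of Corollary 4.5.** If $f_1=T(P,Q)$ with densities $p,q$, Lemma 2.1 gives
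$$m_{f_1\otimes f_2}(s)=\mathbb E_Q\,m_{f_2}\big(s+\log(p/q)\big),$$
where $m_{f_2}(-\infty)=0$. So $\otimes$ is 1-Lipschitz in each argument for the uniform norm. Approximate both factors by Theorem 4.3. The products of the noise densities are log-concave, so Theorem 4.4 applies. ∎

**Proof of Theorem 4.7.** By Lemma A.3, it suffices to construct, for all large $d$, even log-concave noise and a shift $v^*$ such that $m_{v^*}=m_f$, and $m_v\ge m_f$ for all small $v$.

We may assume $\gamma=0$. Indeed, for $\gamma>0$, append an independent uniform coordinate on $[-\frac12,\frac12]$. Shifting it by $1-e^{-\gamma}$ multiplies the overlap by $e^{-\gamma}$, and smaller shifts multiply it by more.

Let $\Psi(s)=\mathbb E(Z-s)_+$ and $w=\mathbb P(Z=b)$. Then $\Psi\in C^4[0,b]$, with one-sided derivatives at the endpoints, and
$$\Psi(b)=0,\quad\Psi'(b)=-w,\quad-2\Psi'(0)<1,\quad\Psi''>0,\quad\Psi'''(0)=0 .$$
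The last identity holds because the density of $Z$ is even. We abbreviate $a=(b-s)/2$.

*Step 1: a surjective operator.* Let $\mathcal X$ be the Banach space of $C^2$ functions on $[0,\infty)$ that vanish on $[b,\infty)$, and let $\mathcal Y=C^4[0,b]$. Define
$$(Sh)(s)=\int_0^\infty e^{-wt}h(t)(t-a)_+\,dt .$$
Then $(Sh)''(s)=\frac14e^{-wa}h(a)$, so $S:\mathcal X\to\mathcal Y$ is bounded. It is also onto. The values of $h$ on $[0,b/2]$ prescribe the second derivative of $Sh$, and functions supported in $(b/2,b)$ produce every affine function of $s$.

*Step 2: a concave base point.* For $H>0$ and $\zeta\in(0,1]$, let
$$h_0(t)=H+t+\int_0^t\!\int_y^\infty(1+z)e^{-\zeta z}\,dz\,dy .$$
Then $h_0\ge H$, $h_0'$ is bounded and exceeds $1$, and $h_0''<0$. Write
$$Sh_0(s)=e^{-wa}\big(H/w^2+F_\zeta(a)\big),$$
where $F_\zeta$ is smooth and does not depend on $H$. We have
$$F_\zeta'''(b/2)=\int_0^\infty ye^{-wy}h_0'''(b/2+y)\,dy,\qquad h_0'''(t)=(\zeta(1+t)-1)e^{-\zeta t}.$$
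This integral is positive at $\zeta=1$ and tends to $-1/w^2$ as $\zeta\to0$. Fix $\zeta_0$ at which it is negative.

Let $\Phi(s)=\log Sh_0(b)-\log Sh_0(s)$. As $H\to\infty$,
$$\Phi=wa+\frac{w^2}H\big(F_\zeta(0)-F_\zeta(a)\big)+O(H^{-2})$$
in $\mathcal Y$, uniformly for $\zeta\in[\zeta_0,1]$. For each large $H$, the intermediate value theorem gives $\zeta$ with $\Phi'''(0)=0$. Fix such a pair, with $H$ large enough that $\Psi_0=\Psi-\Phi$ satisfies
$$\Psi_0(b)=0,\quad\Psi_0'(b)<0,\quad-2\Psi_0'(0)<1-w,\quad\Psi_0''>0,\quad\Psi_0'''(0)=0 .\tag{8}$$

Put $S_0=e^{-\Psi_0}S$ and $y_0=S_0h_0=Sh_0(b)\,e^{-\Psi}$. The map $S_0:\mathcal X\to\mathcal Y$ is onto. By the open mapping theorem, there is $\kappa$ such that each $y$ has a preimage of norm at most $\kappa\|y\|$. By successive approximation, every operator within $1/(2\kappa)$ of $S_0$ has this property with constant $2\kappa$. We obtain:

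> $(*)$ If $S'$ is sufficiently close to $S_0$ as an operator $\mathcal X\oplus\mathbb Rh_0\to\mathcal Y$, then $S'h=y_0$ for some $h\in h_0+\mathcal X$ with $h>0$, $h'\ge\frac12$ and $h''<0$.

To see this, solve $S'u=y_0-S'h_0$ with $u\in\mathcal X$ small, and take $h=h_0+u$. The inequalities persist because $u$ is supported in the compact interval $[0,b]$.

*Step 3: the noise.* By (8), the even extension of $\Psi_0''$ is positive and $C^2$ on $[-b,b]$. Approximate it in $C^2$ by an even polynomial $\rho$ that is positive there. Define
$$\theta_1=-2\Psi_0'(b),\qquad\theta_2=\int_{-b}^b\rho,\qquad\theta_0=1-w-\theta_1-\theta_2,$$
$$\Psi_1(s)=\theta_1a+\int_s^b(z-s)\rho(z)\,dz .$$
Then $\Psi_1$ approximates $\Psi_0$ in $\mathcal Y$, and $\theta_1+\theta_2=-2\Psi_1'(0)$. Fix $\rho$ so that $\theta_0>0$ and $e^{-\Psi_1}S$ lies in the interior of the neighborhood in $(*)$.

Let $n=\lfloor(d-2)/5\rfloor$ and $n'=d-2-4n$. Take $\Gamma$ from Lemma A.4 with $p(u)=\rho(bu)$. Put $R=2\pi n/(b^2|\Gamma|)$ and $J=[-1,1]$. For positive, increasing, concave $h\in h_0+\mathcal X$, apply Lemma A.2 to
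$$K_t=\frac tbJ\ \times\ h(t)J\ \times\ \Big(\frac{n/\theta_1+t}bJ\Big)^n\ \times\ \big((n'/\theta_0+t)J\big)^{n'}\ \times\ \Big(R\Gamma+\frac tbB\Big)^n\subset\mathbb R^d .$$
Let $v^*$ shift each factor in these five groups by $1$, $0$, $1$, $0$ and $e_1$, respectively.

Since $K_t+v^*\subset K_{t+b}$, we have $m_{v^*}(s)=1$ for $s\ge b$. For $s\in[0,b]$ and large $d$, formulas (3) and (4) and Lemma A.4 give
$$m_{v^*}(s)=\frac{S_dh(s)}{S_dh(b)},\qquad S_dh(s)=\int_0^\infty k_d(t,s)\,h(t)(t-a)_+\,dt .\tag{9}$$
Here, with $\eta=1/(R+t/b)$ and $\lambda=\eta t/b$,
$$k_d=e^{-t}\Big(1+\frac{\theta_1(t-a)}n\Big)^n\Big(1+\frac{\theta_0t}{n'}\Big)^{n'}\Big(\frac{|R\Gamma+tB/b|}{|R\Gamma|}\Big)^n\Big(1-\frac{\eta\,\Delta(\lambda,s/b,\eta)}{|\Gamma_\lambda|}\Big)^n .$$
The kernel $k_d$ does not depend on $h$.

*Step 4: convergence and correction.* By Steiner's formula, the volume ratio in $k_d$ is a fixed cubic polynomial in $t/n$ that begins $1+\theta_2t/n$. By the Brunn–Minkowski inequality it is log-concave in $t$, and hence at most $e^{\theta_2t/n}$. By Lemma A.4 and the choice of $R$,
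$$\frac{n\eta\,\Delta(\lambda,s/b,\eta)}{|\Gamma_\lambda|}\longrightarrow\int_s^b(z-s)\rho(z)\,dz .$$
Since $\Delta$ is smooth, $k_d\to e^{-wt-\Psi_1(s)}$ with all derivatives, uniformly on compact subsets of $[0,\infty)\times[0,b]$.

Moreover, $n\eta\le n/R$ is bounded and $|\Gamma_\lambda|$ is bounded below. So the first four $s$-derivatives of $\log k_d$ are bounded, uniformly in $t$ and in large $d$. Consequently $|\partial_s^jk_d|\le Ce^{-wt}$ for $0\le j\le4$.

Differentiating $S_dh$ at most four times produces integrals controlled by this bound, and boundary terms at $t=a$ that involve at most two derivatives of $h$. Hence $S_d\to e^{-\Psi_1}S$ in operator norm on $\mathcal X$, and at $h_0$ by dominated convergence. For all large $d$, $(*)$ supplies an allowed $h$ with $S_dh=y_0$. By (9), $m_{v^*}=e^{-\Psi}$ on $[0,b]$. Both sides equal $1$ beyond $b$, so $T(N,N+v^*)=f$.

*Step 5: small shifts.* Let $\epsilon=\min\{b/2,\Psi(b/2)\}$. Every factor of $K_t$ expands at a rate bounded below. So all small $v$ satisfy $K_t+v\subset K_{t+\epsilon}$ for every $t$, which gives $g(x)\le e^\epsilon g(x+v)$. Then $m_v=1$ on $[\epsilon,\infty)$, and $m_v\ge e^{-\epsilon}\ge e^{-\Psi}$ on $[0,\epsilon]$. This completes the construction.

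For density, any symmetric integrable $Z$ can be approximated in $L^1$ by a variable $Z'$ satisfying the hypotheses. Truncate $Z$, add a small symmetric perturbation with a smooth compactly supported density, and mix in small amounts of uniform mass and of the three atoms, with $b$ beyond the support. With $\gamma$ fixed, the overlap functions differ by at most $\mathbb E|Z-Z'|$. ∎

**Proof of Theorem 4.8.** Here $m_f(s)=e^{-(b-s)_+/4}$ for $s\ge0$, and $A_f=b/4$. Let $g$ be an even log-concave density and $v$ a shift with $m_v\ge m_f$.

Let $\Omega$ be the interior of the support of $g$. We may set $g=0$ outside $\Omega$. The function $V=\log(g(0)/g)$ is even, convex, nonnegative and continuous on $\Omega$, with $V(0)=0$. Since $m_v(b)=1$ and $g$ is even, we have $\Omega+v=\Omega$ and
$$|V(x+v)-V(x)|\le b\qquad(x\in\Omega).$$
By convexity, $t\mapsto V(tv)$ is therefore $b$-Lipschitz on $\mathbb R$.

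*Part 1.* Suppose that $m_v=m_f$. The function $h_s(x)=\min\{g(x),e^sg(x+v)\}$ is jointly log-concave in $(x,s)$. Its integral is $e^{(s-b)/4}$ for $s\in[0,b]$, and $h_b=g$. Dubuc's theorem, applied to $h_{b/2}$, $h_0$ and $h_b$, gives $u$ with $h_0(x)=e^{-b/4}g(x+u)$ almost everywhere. Thus $\Omega+u=\Omega$, and by continuity
$$V(x+u)-V(x)=\big(V(x+v)-V(x)\big)_+-b/4\qquad(x\in\Omega).$$
The left side is therefore at least $-b/4$. Replacing $x$ by $-x-u$ reverses its sign, so it is also at most $b/4$. Hence $V(x+v)-V(x)\le b/2$ on $\Omega$. This gives $m_v(b/2)=1$, a contradiction.

*Part 2.* Suppose that $b\ge60d$ and $m_v\le m_f+1/8$. Put $\Lambda=b-V(v)\ge0$ and $\eta=1/(2d)$. For $y\in\Omega$, convexity gives $V((1-\eta)y)\le V(y)$ and
$$V((1-\eta)y+v)\le(1-\eta)V(y+v)+\eta V(v)\le V(y)+b-\eta\Lambda .$$
Substituting $x=(1-\eta)y$ in the integral for $m_v$ yields
$$m_v(b-\eta\Lambda)\ge(1-\eta)^d\ge\tfrac12 .$$
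On the other hand, $m_v(b-4)\le e^{-1}+\frac18<\frac12$. So $\Lambda<8d$, and the Lipschitz bound gives $V(v/2)>b/2-8d$.

By convexity and evenness, $\max\{V(x-v/2),V(x+v/2)\}$ is at least $V(x)$ and at least $V(v/2)$. It is therefore at least $\frac14V(x)+\frac34V(v/2)$. Since $V(x)/4\ge V(x/4)$,
$$e^{-b/4}\le m_v(0)\le e^{-\frac34V(v/2)}\,\frac{\int e^{-V/4}}{\int e^{-V}}<4^de^{-3b/8+6d}.$$
This forces $b<8(6+\log4)d<60d$, a contradiction. ∎
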